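# Packing Steiner Trees without Dynamic Shortest Paths: A Fractional 4/3-Approximation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The almost-linear-time Gomory-Hu tree algorithm of Abboud, Li, Panigrahi, and Saranurak (FOCS 2023) rests on a $(2+\epsilon)$-approximate fractional packing of Steiner trees, computed in $m^{1+o(1)}$ time. We remove both the factor 2 and the subpolynomial overhead. For undirected graphs with $m$ edges and polynomially bounded integer weights, we give a Monte Carlo algorithm that computes a $4/3$-approximate fractional packing in $\tilde O(m)$ time. The packing is implicit: the algorithm returns its value, together with a procedure that samples a tree from it in expected $\tilde O(m)$ time. For every fixed $\epsilon>0$, the same method gives a packing of value $\lambda/(2+\epsilon)$, where $\lambda$ is the edge connectivity of the terminals. The constant 2 in this bound is optimal. The algorithm uses no dynamic shortest paths. It repeatedly improves a random Steiner tree, and each improvement reduces to approximate undirected flow computations.**

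***Index Terms*—Steiner tree packing, Guide trees, Near-linear time algorithms**

## I. Introduction

Consider a connected undirected graph $G=(V,E,w)$ with $n$ vertices, $m$ edges, and positive integer weights bounded by a polynomial in $n$. Let $U\subseteq V$ be a set of at least two *terminals*. A *Steiner tree* is a subtree of $G$ that contains $U$. A *fractional packing* gives each Steiner tree a nonnegative value, so that the trees containing an edge $e$ have total value at most $w(e)$. We write $\operatorname{pack}(U)$ for the largest total value of a packing, and $\lambda(U)$ for the least weight of a cut that separates two terminals. The problem is maximum flow when $|U|=2$ and spanning tree packing when $U=V$. In general it is APX-hard [JMS03].

Steiner tree packing is the main subroutine of the all-pairs max-flow algorithms of Abboud *et al.* [AKL+22] and of Abboud, Li, Panigrahi, and Saranurak [ALPS23]. The main technical theorem of [ALPS23] finds a packing of value $\operatorname{pack}(U)/(2+\epsilon)$ in $m^{1+o(1)}$ time. Both losses come from the method, which maintains a short Steiner tree while edge lengths increase. The factor 2 is that of the spanning tree heuristic, and the factor $m^{o(1)}$ is that of decremental shortest paths. We give a different method that avoids both.

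A good packing can be too large to write down in near-linear time. We represent a packing of value $\nu$ by the number $\nu$ and a *sampler*. This is a randomized procedure that outputs a Steiner tree $T$ with
$$\Pr[e\in T]\le w(e)/\nu\qquad\text{for all } e\in E.$$
The value of a tree is $\nu$ times its probability. All results below assume a graph and terminal set as in the first paragraph.

**Theorem I.1.** *There is a Monte Carlo algorithm that runs in $\tilde O(m)$ time and returns, with high probability, the value of and a sampler for a fractional Steiner tree packing of value at least $\frac34\operatorname{pack}(U)$. Each sample takes expected $\tilde O(m)$ time.*

For cut problems, the value of the packing relative to $\lambda(U)$ is what matters. It is classical that $\operatorname{pack}(U)\ge\lambda(U)/2$, and a long cycle of terminals shows that the constant cannot be improved. The algorithm of [ALPS23] guarantees $\lambda(U)/(4+\epsilon)$. We attain the existential bound.

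**Theorem I.2.** *For every fixed $\epsilon>0$, Theorem I.1 also holds with $\lambda(U)/(2+\epsilon)$ in place of $\frac34\operatorname{pack}(U)$.*

The *guide trees* of [AKL+22], [ALPS23] cross the relevant mincuts at most four times. Theorem I.2 reduces this to two, as in Karger's theorem for spanning trees [Kar00]. Let $\lambda(s,t)$ denote the value of an $(s,t)$-mincut.

**Corollary I.3.** *Let $s\in U$, and suppose that $\lambda(s,t)\le1.1\lambda(U)$ for all $t\in U\setminus\{s\}$. In expected $\tilde O(m)$ time one can compute $O(\log n)$ Steiner trees such that, with high probability, every $t\in U\setminus\{s\}$ has an $(s,t)$-mincut that contains at most two edges of one of the trees.*

*Proof.* Apply Theorem I.2 with $\epsilon=0.1$. A fixed $(s,t)$-mincut contains at most $2.31$ edges of a sampled tree in expectation. By Markov's inequality it contains at most two with probability at least $0.23$. Draw $O(\log n)$ independent samples. ∎

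Two qualifications apply. The hidden constants are extremely large, although the exponent of $\log n$ does not depend on $\epsilon$. Also, [ALPS23] gives indexed access to the members of its packing, while we give only sampling access. Sampling is all that the application to Gomory-Hu trees uses.

### A. Related Work

| Restriction | Ratio | Running time | Reference |
|---|---|---|---|
| Two terminals | $1+\epsilon$ | $\tilde O(m)$ | Peng [Pen16] |
| $U=V$ | $1+\epsilon$ | $\tilde O(m)$ | Chekuri and Quanrud [CQ17] |
| General | $\ln4+\epsilon$ | polynomial | [JMS03] with [BGRS13] |
| General | $2+\epsilon$ | $\tilde O(m^2)$ | Abboud *et al.* [AKL+22] |
| Unweighted | $2+\epsilon$ | $m^{1+o(1)}$ | Abboud *et al.* [AKL+22] |
| General | $2+\epsilon$ | $m^{1+o(1)}$ | [ALPS23] |
| General | below $\ln 4$ | polynomial | [JMS03] with [Pre26a], [Pre26b] |
| General | $4/3$ | $\tilde O(m)$ | **Theorem I.1** |

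TABLE I: Algorithms for fractional Steiner tree packing, for fixed $\epsilon>0$.

Jain, Mahdian, and Salavatipour [JMS03] used the ellipsoid method to show that fractional packing and minimum Steiner tree admit the same ratios in polynomial time. For a long time the best ratio was $\ln4+\epsilon\approx1.386$, due to Byrka, Grandoni, Rothvoß, and Sanità [BGRS13]; see also [TZ22]. Two recent preprints improve on it [Pre26a], [Pre26b]. We do not claim that $4/3$ is the best ratio available in polynomial time. To our knowledge, no ratio below 2 has been published for packing in almost-linear time.

Combined with the reductions of [AKL+22], Corollary I.3 constructs a Gomory-Hu tree in the time of polylogarithmically many max-flows. That conclusion is already known through a different route [GKYY26].

We borrow several ideas:

- Restricted Steiner trees are used through the theorem of Borchers and Du [BD97].
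- Sampling components at fractional rates, and charging an edge for the time during which it is needed, comes from [BGRS13].
- Assigning a terminal to the first sampled set that contains it is the correlated rounding of [KT02].
- The random choice of levels is a shifting argument in the style of [Bak94].
- Our linear program is solved with the congestion approximator method of [She13], [KLOS14], combined with color coding [AYZ95].

## II. Technical Overview

*a) Notation.* For a vector $y$ and a set $S$ of coordinates, $y(S)$ is the sum of $y$ over $S$. Arithmetic operations on reals have unit cost. We write "whp" for probability $1-n^{-c}$, where $c$ is any desired constant. The notation $\tilde O$ hides powers of $\log n$ and constants that depend on the fixed parameters $k$ and $\epsilon$.

### A. From Steiner Trees to Restricted Trees

**Definition II.1** (Restricted trees)**.** A *$k$-component* is an abstract tree with between 2 and $k$ leaves and with inner nodes of degree three, together with an embedding in $G$. The embedding sends nodes to vertices, leaves to terminals, and each edge to a possibly trivial walk between the images of its ends. A *$k$-restricted tree* is a family of $k$-components whose leaf images form a connected hypergraph on $U$. Its *load* on $e\in E$ is the total number of times its walks use $e$.

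Let $\operatorname{pack}_k(U)$ be the largest $\nu$ for which some random $k$-restricted tree has expected load at most $w(e)/\nu$ on every edge $e$.

**Lemma II.2.** *For $k\ge2$, we have $\operatorname{pack}_k(U)\ge\operatorname{pack}(U)/(1+1/\lfloor\log_2k\rfloor)$ and $\operatorname{pack}_k(U)\ge\lambda(U)/2$.*

*Proof.* By the minimax theorem, $\operatorname{pack}_k(U)\ge\nu$ holds if, for all lengths $\ell\ge0$, some $k$-restricted tree has length at most $\langle\ell,w\rangle/\nu$.

Some tree in an optimal packing has length at most $\langle\ell,w\rangle/\operatorname{pack}(U)$. The shortest $k$-restricted tree is at most $1+1/\lfloor\log_2k\rfloor$ times as long as the shortest Steiner tree [BD97]. This gives the first bound.

A minimum spanning tree of the metric closure on $U$ is 2-restricted. Its length is at most $2\langle\ell,x\rangle$ for every $x\ge0$ that gives weight at least 1 to each cut separating two terminals [GB93]. Taking $x=w/\lambda(U)$ gives the second bound. ∎

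Put $\alpha_2=1$ and $\alpha_k=1.333$ for $k\ge3$.

**Theorem II.3** (Main theorem)**.** *For fixed $k\ge2$ and $\epsilon>0$, there is an $\tilde O(m)$-time algorithm that returns whp the value of and a sampler for a packing of value at least $\operatorname{pack}_k(U)/(\alpha_k+\epsilon)$. Each sample takes expected $\tilde O(m)$ time.*

By Lemma II.2, the case $k=2$ gives Theorem I.2. Since $1.333<4/3$, a large $k$ and a small $\epsilon$ give Theorem I.1.

From now on, fix $k$, write $\alpha=\alpha_k$, and assume that $1/\epsilon$ is an integer and is at least 8. The algorithm works with a guess $\nu\in[1/2,w(E)]$ for $\operatorname{pack}_k(U)$, and with the *capacities* $u=w/\nu$.

### B. Part I: Improving a Random Tree

The algorithms of [AKL+22], [ALPS23] add one tree to the packing at a time, so they need about $m$ iterations. We instead run a Markov chain on Steiner trees for $O(\log n)$ steps. The next tree consists mostly of fresh edges, which respect the capacities. It is completed by a few edges of the current tree. Thus the congestion inherited from the initial tree decays geometrically.

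A *guide* is any tree $H$ with vertex set $U$. We call its edges *links*. They need not be edges of $G$.

**Lemma II.4** (Patching)**.** *Given $\nu$, a guide $H$, and weights $y\ge0$ on its links, an $\tilde O(m)$-time algorithm either aborts or returns $F\subseteq E$ and $P\subseteq H$ such that $F\cup P$ connects $U$. With the convention that $F=P=\emptyset$ after an abort:*

1. *$\Pr[e\in F]\le\alpha(1+5\epsilon)u(e)$ for all $e\in E$;*
2. *$\mathbb E[y(P)]\le\epsilon\,y(H)$;*
3. *if $\nu\le\operatorname{pack}_k(U)$, then whp the algorithm does not abort.*

Section III derives Theorem II.3 from this lemma.

### C. Part II: From Connectivity to Covering

Sort the links by weight. Deleting the heaviest links splits $U$ into groups. We consider $O(\log n)$ such partitions, or *levels*, whose numbers of groups grow by a large constant factor.

At each level it suffices to reduce the number of connected components by a large constant factor, because the guide can then finish the job cheaply (Section IV). For this it suffices to *cover* the groups by trees that each contain a bounded number of them. We call these trees *pieces*.

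A restricted tree can be divided among the levels with no component used twice, so a fractional cover exists within the capacities. Since pieces have bounded size, such a cover is described by polylogarithmically many coupled undirected flows. We compute it in near-linear time (Section V).

### D. Part III: Rounding the Cover

We sample pieces and process them in random order. A piece has to connect only the terminals that no earlier piece has reached, and it may attach them to any terminal that has been reached. We show that this can be done while using every edge at most $1.333$ times its fractional rate (Section VI).

### E. Tools

A *demand* is a vector on the vertices with sum zero. A flow $f$ routes the demand $\operatorname{div}f$, its vector of net outflows. Its *congestion* is the largest ratio of $|f(e)|$ to the capacity of $e$.

**Fact II.5** ([RST14], [Pen16]; see also [LRW25])**.** *Consider a connected undirected graph whose capacities have polynomially bounded ratio. In $\tilde O(m)$ time one can compute a laminar family $\mathcal S$ of vertex sets that whp has the following property for some $\Gamma=\log^{O(1)}n$. If a demand $d$ has $|d(S)|$ at most the cut capacity of $S$ for all $S\in\mathcal S$, then $d$ can be routed with congestion $\Gamma$. Moreover, any demand can be routed exactly in $\tilde O(m)$ time, whp with at most twice the optimal congestion.*

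**Fact II.6** (Multiplicative weights, see [AHK12])**.** *Let $g_1,\dots,g_N$ be affine functions with $|g_i|\le W$ on a compact convex set $\mathcal D$. One can either find a point of $\mathcal D$ at which all $g_i\le\xi$, or correctly report that no point of $\mathcal D$ has all $g_i\le0$. This takes $O(W^2\xi^{-2}\log N)$ rounds. Each round minimizes one convex combination of the $g_i$ over $\mathcal D$ and evaluates all $g_i$ at the minimizer.*

**Fact II.7** (Dynamic trees [ST83])**.** *In $O(m\log n)$ time one can cancel the cycles of a flow and decompose the remainder into $O(m)$ weighted paths from sources to sinks, listing their weights and endpoints.*

We can also list the union of any chosen subset of these paths in $O(m\log n)$ time. Run the decomposition again. Whenever a chosen path is extracted, increment a second edge label along it in the dynamic tree.

## III. From Patching to Packing

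*Proof of Theorem II.3, assuming Lemma II.4.*

*a) One step.* Given a Steiner tree $T$, list the terminals in depth-first order, and let $H$ be the path through this list. Each link corresponds to the path of $T$ between its ends. Every edge of $T$ lies on at most two of these paths.

Call Lemma II.4 $r=\lceil2\epsilon^{-1}\log_2n\rceil$ times. In each call, give the link $h$ weight $2^{N_h}$, where $N_h$ counts the earlier calls whose set $P$ contained $h$. Abort if any call aborts. Otherwise choose one of the $r$ calls uniformly at random and replace the links in its set $P$ by their paths. Let $T'$ be a Steiner tree inside the union of these paths and the set $F$ of that call.

Each call multiplies the total link weight by at most $1+\epsilon$ in conditional expectation. At the end, therefore, $\mathbb E[2^{N_h}]\le n(1+\epsilon)^r$. Jensen's inequality gives
$$\mathbb E[N_h]\le\log_2n+r\log_2(1+\epsilon)\le2\epsilon r.$$
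So each link belongs to the chosen $P$ with probability at most $2\epsilon$. Setting $T'=\emptyset$ after an abort, we obtain
$$\Pr[e\in T'\mid T]\le\alpha(1+5\epsilon)u(e)+4\epsilon\cdot\mathbf 1[e\in T].\tag{1}$$

*b) The chain.* A *run* starts from a fixed spanning tree of $G$ and makes $\lceil\log_2(w(E)/\epsilon)\rceil=O(\log n)$ steps. It aborts if any step does. Iterate (1), using $4\epsilon\le1/2$ and $u(e)\ge1/w(E)$. For every guess $\nu$, the probability that a run does not abort and outputs a tree containing $e$ is at most $\gamma\,u(e)$, where
$$\gamma=\frac{\alpha(1+5\epsilon)}{1-4\epsilon}+\epsilon.$$

*c) Choosing the guess.* We have $1/2\le\operatorname{pack}_k(U)\le w(E)$. For each $\nu=(1+\epsilon)^i/2$ in this range, perform $O(\epsilon^{-1}\log n)$ runs. Keep the largest $\nu$ for which no run aborts.

By item 3 of Lemma II.4, whp $\nu\ge\operatorname{pack}_k(U)/(1+\epsilon)$. Also, whp every guess with abort probability above $\epsilon$ is rejected. The sampler repeats runs with the chosen $\nu$ until one does not abort. It makes $O(1)$ runs in expectation, and its output contains $e$ with probability at most $\gamma\,u(e)/(1-\epsilon)$. It is therefore a sampler for a packing of value
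$$(1-\epsilon)\nu/\gamma\ \ge\ \operatorname{pack}_k(U)/(\alpha+O(\epsilon)).$$
Rescaling $\epsilon$ completes the proof. ∎

## IV. Levels

For an integer $b\ge1$, put
$$R=2^b,\qquad B=kR,\qquad C=\lceil4k/\epsilon+6k(1+\ln B)\rceil.$$
Since $C$ grows only linearly in $b$, we can fix a constant $b$ such that
$$\frac{1+\log_2(C+1)}{b}\le\frac\epsilon2.\tag{2}$$

*a) Removing dominant links.* It suffices to prove Lemma II.4 under the assumption
$$C\cdot\max_h y(h)\le\tfrac\epsilon2\,y(H).\tag{3}$$
To enforce (3), take $\lceil2C/\epsilon\rceil$ copies of $(G,U,H,y)$ and identify the copies of one terminal. This does not decrease $\operatorname{pack}_k$. Solve the enlarged instance and return the part of $(F,P)$ in a uniformly random copy. That part connects the terminals of the copy, because the common terminal separates the copies. Items 1–3 carry over.

*b) The level graphs.* Rank the links $1,\dots,|U|-1$ so that their weights satisfy $y_1\ge y_2\ge\cdots$. Choose a shift $\tau\in\{0,\dots,b-1\}$ uniformly at random. Define
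$$n_0=1,\qquad n_j=\min\{|U|,\,2^{bj-\tau}\}\quad(j=1,\dots,L),$$
where $L=O(\log n)$ is the first index with $n_L=|U|$. For $1\le j\le L$,
$$n_{j-1}<n_j\le R\,n_{j-1}\qquad\text{and}\qquad\sum_{1\le i<j}n_i\le2n_{j-1}.\tag{4}$$

Deleting the links of rank less than $n_j$ splits $U$ into $n_j$ groups. Let $G_j$ be obtained from $G$ by contracting each group and dropping loops. Let $U_j$ be the set of its $n_j$ contracted terminals. Edges of $G_j$ keep their identities and capacities.

**Lemma IV.1** (Almost connecting every level)**.** *For each shift, an $\tilde O(m)$-time algorithm either aborts or returns sets $F_j\subseteq E(G_j)$ for $j=1,\dots,L$. If $\nu\le\operatorname{pack}_k(U)$, then whp it does not abort. Let $\kappa_j$ be the number of connected components of $(V(G_j),F_j)$ that meet $U_j$. Conditioned on not aborting,*
$$\sum_j\Pr[e\in F_j]\le\alpha(1+5\epsilon)u(e)\ \text{ for all } e,\qquad\mathbb E[\kappa_j]\le C\,n_{j-1}\ \text{ for all } j.$$

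*Proof of Lemma II.4, assuming Lemma IV.1.* Let $F=\bigcup_jF_j$. For each $j$, scan the links of ranks $n_{j-1},\dots,n_j-1$. Add a link to $P_j$ if its ends in $G_j$ are not yet connected by $F_j\cup P_j$. Then $|P_j|<\kappa_j$. Let $P=\bigcup_jP_j$.

We claim that $F\cup P$ connects the ends of every link of rank at least $n_j$. We use downward induction on $j$. The claim is vacuous for $j=L$. If it holds for $j$, then every group contracted in $G_j$ is connected by $F\cup P$. Connections in $G_j$ therefore lift to the uncontracted graph, and the choice of $P_j$ gives the claim for $j-1$. The case $j=0$ says that $F\cup P$ connects $U$.

Items 1 and 3 are immediate. For item 2, fix the shift and condition on not aborting. Let $\phi_j(s)$ be the sum of the $s$ consecutive weights starting at rank $n_{j-1}$, padded with zeros and interpolated linearly. This function is nondecreasing and concave, and $y(P_j)\le\phi_j(\kappa_j)$. Hence
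$$\mathbb E[y(P_j)]\le\phi_j(Cn_{j-1})=\sum_{n_{j-1}\le i<(C+1)n_{j-1}}y_i.$$

For $j=1$, this is at most $\frac\epsilon2y(H)$ by (3). For $j\ge2$, we have $n_{j-1}=2^s$ for an integer $s\equiv-\tau\pmod b$. A fixed rank $i$ satisfies $2^s\le i<(C+1)2^s$ for at most $1+\log_2(C+1)$ integers $s$. Each of them has the required residue with probability $1/b$. By (2), the levels $j\ge2$ contribute at most $\frac\epsilon2y(H)$ in expectation over $\tau$. ∎

## V. Fractional Covers by Pieces

A *rooted component* is a $k$-component in which one leaf is designated as the root. From here on, the word *leaf* excludes the root.

**Definition V.1** (Pieces)**.** A *piece* $Q$ of level $j$ is a rooted tree embedded in $G_j$. It is built from a root node by attaching one or more rooted components, each at the root node or at a leaf of an earlier component. The leaves of these components are the *members* of $Q$. There are at most $B$ members, and they are mapped to distinct terminals of $U_j$. The root node may be mapped to any vertex of $G_j$.

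The *shape* of $Q$ is the abstract rooted tree with its members marked. It has fewer than $2B$ edges, so there are only constantly many shapes.

Given weights $x_Q\ge0$ on pieces, their *load* is the weighted sum of the loads of the pieces. The *coverage* $z(a)$ of $a\in U_j$ is the total weight of the level-$j$ pieces that have a member at $a$.

### A. Existence

**Lemma V.2.** *If $\nu\le\operatorname{pack}_k(U)$, there are weights on pieces whose load, summed over all levels, is at most $u$, and which satisfy the following at every level $j$:*
$$z(a)\le1\ \ (a\in U_j),\qquad z(U_j)\ge n_j-2kn_{j-1},\qquad\sum_Qx_Q\le(2k+1)n_{j-1}.$$

*Proof.* All the conditions are linear. It therefore suffices to turn one $k$-restricted tree into pieces of weight 1 that satisfy the displayed bounds, without increasing its load. Averaging over the random restricted tree in the definition of $\operatorname{pack}_k(U)$ then proves the lemma.

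Process $j=1,\dots,L$ in order. Level $j$ will consume fewer than $n_j$ components. By (4), at most $2n_{j-1}$ components have been consumed when level $j$ begins. Removing one component adds at most $k-1$ connected parts to the hypergraph. So the remaining components form at most $1+2(k-1)n_{j-1}\le2kn_{j-1}$ connected parts on $U_j$.

Choose a start terminal in each part and mark it as reached. While some remaining component contains both a reached and an unreached terminal, consume it as follows:

- Root it at a reached terminal.
- Keep one leaf for each of its unreached terminals, and mark these terminals as reached.
- Prune the other leaves, and suppress nodes of degree two by concatenating walks.

Each step reaches a new terminal, so fewer than $n_j$ components are consumed. They form a rooted forest in which every terminal other than a start terminal is a leaf of exactly one component.

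Cut this forest into pieces from the bottom up. Every processed terminal keeps a pending subtree with fewer than $R$ members. To process a terminal $a$, add the components rooted at $a$ to its pending subtree one at a time, each together with the pending subtrees of its leaves. One addition brings at most $(k-1)R$ members. Whenever the count reaches $R$, output the pending subtree as a piece and reset it. At a start terminal, also output any nonempty remainder.

Every piece has at most $kR=B$ members. There are at most $n_j/R+2kn_{j-1}\le(2k+1)n_{j-1}$ pieces. Start terminals have coverage 0, and all other terminals have coverage 1. ∎

### B. Computation

**Lemma V.3.** *An $\tilde O(m)$-time algorithm either aborts or implicitly computes weights on pieces whose total load is at most $(1+\epsilon)u$, and which satisfy the following at every level $j$:*
$$z(a)\le1\ \ (a\in U_j),\qquad z(U_j)\ge n_j-3kn_{j-1}.$$
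*For each level it provides an $O(\log n)$-time trial that returns each piece $Q$ with probability $x_Q/(3kn_{j-1})$, and otherwise returns nothing. Walks are returned as identifiers, and the union of any chosen set of them can be listed in $\tilde O(m)$ time. If $\nu\le\operatorname{pack}_k(U)$, then whp the algorithm does not abort.*

*Proof.*

*a) Types.* For each level, draw $O(e^BB\log n)$ random colorings of $U_j$ with $B$ colors. A fixed set of at most $B$ terminals receives distinct colors with probability at least $e^{-B}$. So whp every such set does under some coloring.

A *type* consists of a level $j$, one of its colorings, a shape, and an assignment of distinct colors to the members of the shape. Each type has its own copy of the nodes of its shape. Let $\Lambda=O(\log^2n)$ be the total number of nodes in all types. We write $p(v)$ for the parent of a node $v$.

*b) Cuts.* Form $G_j^+$ from $G_j$ by adding a vertex $o$ and joining it to each terminal by an edge of capacity 1. A set $S\subseteq V(G_j)$ then has cut capacity
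$$\operatorname{cap}_j(S)=u(\partial S)+|S\cap U_j|,$$
where $\partial S$ is its boundary in $G_j$. Apply Fact II.5 to $G_j^+$. Replace each set containing $o$ by its complement, discard the empty set, and add $V(G_j)$. The resulting family $\mathcal S_j$ is laminar and has the same routing property. Put
$$\zeta=\frac{\epsilon}{6BR\Lambda},\qquad\xi=\frac{\zeta}{2\Gamma}.$$

*c) The linear program.* Each node $v$ of a level-$j$ type has a vector $\mu_v\ge0$ on $V(G_j)$, which describes where $v$ is embedded. We write $|\mu_v|$ for its total mass. Each non-root node also has a flow $f_v$ in $G_j$, which describes the edge from $p(v)$ to $v$. The domain $\mathcal D$ is defined by three conditions:

- $\sum_v|f_v(e)|\le u(e)$ for each $e\in E$, where the sum runs over all types of all levels.
- $\mu_v(S)\le\operatorname{cap}_j(S)$ for each node $v$ of level $j$ and each $S\in\mathcal S_j$.
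- If $v$ is a member, then $\mu_v$ is supported on the terminals of its color and has entries at most 1.

Let $d_v=\mu_{p(v)}-\mu_v-\operatorname{div}f_v$. Let $\hat z_j$ be the sum of $\mu_v$ over all members $v$ of level-$j$ types. For each level $j$, we ask that the following affine functions be at most zero:
$$\pm\frac{d_v(S)}{\operatorname{cap}_j(S)},\qquad\hat z_j(a)-1,\qquad\frac{n_j-2kn_{j-1}-\hat z_j(U_j)}{n_j},\qquad\frac{\sum_{\text{roots }v}|\mu_v|-(2k+1)n_{j-1}}{n_j}.\tag{5}$$
Here $S$ ranges over $\mathcal S_j$, $a$ ranges over $U_j$, and the nodes belong to level $j$.

*d) Feasibility.* Suppose that $\nu\le\operatorname{pack}_k(U)$ and that the colorings succeed. Take the weights of Lemma V.2 and give each piece one compatible type. Let $\mu_v$ be the weighted sum of the locations of $v$. Let $f_v$ be the weighted sum of unit flows along the corresponding walks. Then $d_v=0$, and all functions in (5) are at most zero.

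Only the second condition of $\mathcal D$ needs an argument. A piece is connected and has a member. So if it has a node in $S$, then it has a member in $S$ or uses an edge of $\partial S$. Pieces of the first kind have total weight at most $|S\cap U_j|$. Pieces of the second kind have total weight at most $u(\partial S)$.

*e) Solving it.* On $\mathcal D$, the first functions in (5) have absolute value at most 2, and the others at most $\Lambda+2k+1$. Thus Fact II.6 reaches error $\xi$ in polylogarithmically many rounds.

Each round takes $\tilde O(m)$ time. Sums over the laminar trees evaluate (5) and give the coefficients of any combination of its functions. The domain is a product, so we optimize over each factor separately. The factor for an edge $e$ is an $\ell_1$-ball. The factor for $\mu_v$ is a laminar polymatroid, on which the greedy algorithm is optimal. Greedy takes $O(n\log n)$ time if the remaining capacities are kept in a dynamic tree.

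Abort if the program is reported infeasible. Otherwise, extend each $d_v$ to $o$ so that its sum is zero, and route it in $G_j^+$ by Fact II.5. Abort if any of these flows has congestion above $2\Gamma\xi=\zeta$. Whp this does not happen. The rest of the proof holds whenever the algorithm has not aborted.

*f) From flows to pieces.* Add the correcting flow to $f_v$. The sum has divergence $\mu_{p(v)}-\mu_v$ on $V(G_j)$. Decompose it by Fact II.7 and discard the paths that touch $o$. These have total weight at most $\zeta n_j$. At each vertex $s$, add a trivial path of weight $\min\{\mu_{p(v)}(s),\mu_v(s)\}$. The resulting weighted paths have three properties:

- The paths starting at $s$ weigh at most $\mu_{p(v)}(s)$, and the total shortfall over all $s$ is at most $\zeta n_j$.
- The paths ending at $s$ weigh at most $\mu_v(s)$.
- Their load is at most $|f_v|+\zeta u$.

Also, $|\mu_v|$ and $|\mu_{p(v)}|$ differ by at most $\zeta n_j$, since their difference is the net flow at $o$.

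A trial chooses a root node $v$ of level $j$ and its location $s$ with probability $\mu_v(s)/((1+\xi)3kn_{j-1})$. These probabilities sum to at most 1, by the last function in (5) and the bound $\xi n_j\le n_{j-1}$. The trial then proceeds down the shape. If $p(v)$ is located at $s$, it picks a path for $v$ that starts at $s$, with probability equal to the weight of the path divided by $\mu_{p(v)}(s)$. It locates $v$ at the end of that path. With the remaining probability it fails and returns nothing.

A successful trial yields a piece, because members of different colors are distinct. Define $x_Q$ as $3kn_{j-1}$ times the probability of obtaining $Q$.

*g) The bounds.* Multiply all probabilities by $(1+\xi)3kn_{j-1}$ and call the results *masses*. By induction down the shape, the mass with which $v$ is located at $s$ is at most $\mu_v(s)$, and the mass with which a path is picked is at most its weight. Hence $z(a)\le\hat z_j(a)/(1+\xi)\le1$, and the total load is at most $(1+\Lambda\zeta)u\le(1+\epsilon)u$.

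A failure at any one edge of a shape has mass at most $\zeta n_j$. The total masses $|\mu_v|$ of two nodes of a shape differ by at most $2B\zeta n_j$. Therefore, for every member $v$, the successful trials of its type have mass at least $|\mu_v|-4B\zeta n_j$. Summing over members gives
$$z(U_j)\ge\frac{\hat z_j(U_j)-4B\Lambda\zeta n_j}{1+\xi}\ge n_j-2kn_{j-1}-(2\xi+4B\Lambda\zeta)n_j.$$
The last term is at most $6B\Lambda\zeta Rn_{j-1}\le n_{j-1}$, as required. Unions of paths are listed as described after Fact II.7. ∎

## VI. Rounding

### A. A Single Component

Let $K$ be the abstract tree of a rooted component, and let $A$ be a set of its leaves. A set of edges of $K$ *serves* $A$ if it connects every leaf in $A$ to the root or to a leaf outside $A$.

**Lemma VI.1.** *Give each leaf $a$ of $K$ a set $I_a$ of exactly $M$ objects, and suppose that all these sets contain a common object $Q$. Order the objects uniformly at random. Let $A$ be the set of leaves $a$ for which $Q$ comes first in $I_a$. Then there is a randomized rule that, given $A$, selects an edge set serving $A$, and that selects each edge with overall probability at most $\alpha/M$.*

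*Proof.* If $k=2$, then $K$ is a single edge. Select it when $A\ne\emptyset$, which has probability $1/M$. Assume from now on that $\alpha=1.333$.

*a) A continuous model.* Give the objects independent exponential clocks of mean $M$. Let $\Omega$ be the product of the time axis $[0,\infty)$ and the space of clock values. Its product measure, written $|\cdot|$, has no atoms. Let $E_a\subseteq\Omega$ be the set on which no clock of $I_a$ has rung yet.

For a nonempty set $Y$ of leaves, let $h(Y)$ be the number of objects in $\bigcup_{a\in Y}I_a$, divided by $M$. Parametrize time $t$ by $p=e^{-t}$. Then
$$\Big|\{p_1<p\le p_2\}\cap\bigcap_{a\in Y}E_a\Big|=\int_{p_1}^{p_2}p^{h(Y)-1}\,dp.\tag{6}$$
In particular, $|\bigcap_{a\in Y}E_a|=1/h(Y)=M\Pr[Y\subseteq A]$. For $\omega\in\Omega$, put $A(\omega)=\{a:\omega\in E_a\}$. Inclusion-exclusion gives
$$|\{\omega:A(\omega)=Y\}|=M\Pr[A=Y]\qquad\text{for all } Y\ne\emptyset.\tag{7}$$

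It suffices to choose for each $\omega$ an edge set serving $A(\omega)$, so that each edge is chosen on a set of measure at most $\alpha$. Given $A\ne\emptyset$, the rule then draws $\omega$ uniformly from $\{\omega:A(\omega)=A\}$ and selects its edge set. Given $A=\emptyset$, it selects nothing.

*b) Three periods.* Let $q=0.3985$ and $c=2-\sqrt{3+(1-q)^2}$. Then $0.1664<c<0.1665$ and $\ln(1/q)<0.9201$, and
$$\int_c^q(1-p)\,dp=c,\qquad1+2c\le\alpha,\qquad\ln(1/q)+q+c^2/2\le\alpha.\tag{8}$$
Call a point of $\Omega$ *early* if $p>q$, *middle* if $c<p\le q$, and *late* if $p\le c$. The early points have total measure $\ln(1/q)$. The early, middle, and late parts of each $E_a$ have measures $1-q$, $q-c$, and $c$.

For each non-root node $v$ we construct disjoint sets $\mathrm{Up}(v)$ and $\mathrm{Down}(v)$. The edge above $v$ is chosen on their union. On $\mathrm{Up}(v)$ it carries a connection toward the root, and on $\mathrm{Down}(v)$ it carries one toward a leaf outside $A(\omega)$.

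*c) The sets Up.* We work from the leaves upward. Let $\mathrm{early}(v)$ and $\mathrm{late}(v)$ be the measures of the early and late parts of $\mathrm{Up}(v)$. We maintain three invariants:

1. On late points, $\mathrm{Up}(v)$ equals the intersection of $E_a$ over all leaves $a$ below $v$.
2. On middle points, $\mathrm{Up}(v)$ equals $E_{a(v)}$ for one leaf $a(v)$ below $v$.
3. $\mathrm{early}(v)+q+2\,\mathrm{late}(v)\le\alpha$.

For a leaf $a$, put $\mathrm{Up}(a)=E_a$. Invariant 3 then reads $1+2c\le\alpha$.

Let $v$ have children $v_1,v_2$, labeled so that $\mathrm{late}(v_1)\ge\mathrm{late}(v_2)$. Set $a(v)=a(v_1)$. This defines the middle and late parts of $\mathrm{Up}(v)$.

Let $g$ be the measure of the middle part of $\mathrm{Up}(v_2)\setminus\mathrm{Up}(v_1)$. Let $\beta=h(\{a(v_1),a(v_2)\})-1$, so that $0\le\beta\le1$. By (6) and (8),
$$c-g=\int_c^q(p^\beta-p)\,dp\ge0,\qquad\mathrm{late}(v)-\frac{c^2}2\le\int_0^c(p^\beta-p)\,dp.$$
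The function
$$\rho(p)=\frac{p^\beta-p}{1-p}=1-\frac{1-p^\beta}{1-p}$$
is nonnegative, and it is nondecreasing because $p^\beta$ is concave. So the first integral is at least $\rho(c)\int_c^q(1-p)\,dp=c\rho(c)$, and the second is at most $c\rho(c)$. Therefore
$$c-g\ge\mathrm{late}(v)-c^2/2.\tag{9}$$

Put $s=c-g+\mathrm{late}(v)\ge0$. Choose a subset $X$ of the early part of $\mathrm{Up}(v_2)\setminus\mathrm{Up}(v_1)$ with measure $s$. If that part has measure less than $s$, let $X$ be all of it. On early points, define
$$\mathrm{Up}(v)=(\mathrm{Up}(v_1)\cup\mathrm{Up}(v_2))\setminus X.$$

If $|X|<s$, then $\mathrm{early}(v)=\mathrm{early}(v_1)$. Since $\mathrm{late}(v)\le\mathrm{late}(v_1)$, invariant 3 is inherited from $v_1$. If $|X|=s$, then (9) and (8) give
$$\mathrm{early}(v)+q+2\,\mathrm{late}(v)\le\ln(1/q)-s+q+2\,\mathrm{late}(v)\le\ln(1/q)+q+c^2/2\le\alpha.$$

*d) The sets Down.* We work downward and maintain $|\mathrm{Down}(v)|\le c+\mathrm{late}(v)$. For the child of the root, take the empty set. At a node $v$ with children as above, define
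$$W_1=\mathrm{Up}(v_2)\setminus\mathrm{Up}(v),\qquad W_2=\mathrm{Up}(v_1)\setminus\mathrm{Up}(v).$$
In every period, $\mathrm{Up}(v)$ contains $\mathrm{Up}(v_1)\cap\mathrm{Up}(v_2)$. So $W_i$ is disjoint from $\mathrm{Up}(v_i)$. The measures of these sets are
$$|W_1|=\mathrm{late}(v_2)-\mathrm{late}(v)+g+|X|\le c+\mathrm{late}(v_2),\qquad|W_2|=\mathrm{late}(v_1)-\mathrm{late}(v)\le c.$$
Hence the two numbers $c+\mathrm{late}(v_i)-|W_i|$ are nonnegative, and their sum is at least $c+\mathrm{late}(v)$.

We can therefore split $\mathrm{Down}(v)\setminus(\mathrm{Up}(v_1)\cup\mathrm{Up}(v_2))$ into sets $W_1',W_2'$ whose measures are at most these two numbers, respectively. Put $\mathrm{Down}(v_i)=W_i\cup W_i'$. This set is disjoint from $\mathrm{Up}(v_i)$ and satisfies the required bound.

By invariant 3, the edge above any node $v$ is chosen on a set of measure at most
$$\mathrm{early}(v)+(q-c)+\mathrm{late}(v)+c+\mathrm{late}(v)\le\alpha.$$

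*e) Correctness.* Suppose that $\omega\in\mathrm{Down}(v)$, so $\omega\notin\mathrm{Up}(v)$. If $v$ is a leaf, then $v\notin A(\omega)$. Otherwise $\omega$ lies in one of $W_1,W_2,W_1',W_2'$, and thus in $\mathrm{Down}(v_i)$ for some child $v_i$. So chosen edges lead from $v$ down to a leaf outside $A(\omega)$.

Now start at a leaf in $A(\omega)$. Climb to the parent as long as $\omega$ belongs to the set Up of the current node. Either we reach the root, or we stop at a node $v$ with $\omega\notin\mathrm{Up}(v)$. In the latter case $\omega$ belongs to the set Down of the other child of $v$, and we descend to a leaf outside $A(\omega)$. ∎

A rule as in Lemma VI.1 can be found in $\tilde O(M)$ time. The probabilities $\Pr[Y\subseteq A]=1/(Mh(Y))$ determine the distribution of $A$. The best rule for this distribution is the solution of a linear program whose size depends only on $k$.

### B. All Pieces

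*Proof of Lemma IV.1.* Run Lemma V.3, and abort if it aborts. Condition on its output. Let $M=\Theta(\epsilon^{-2}\log n)$ be a sufficiently large multiple of $1/\epsilon$, and put $M'=(1+3\epsilon)M\le2M$. We treat each level $j$ separately.

*a) The algorithm.* Perform $3kn_{j-1}M'$ independent trials. Regard the returned pieces as distinct objects, even if some coincide. Each piece $Q$ is returned $M'x_Q$ times in expectation. Call a terminal *rare* if it is a member of fewer than $M$ sampled pieces.

For each sampled piece $Q$ and each member $a$ of $Q$, choose a set $I_{Q,a}$ of $M$ objects that contains $Q$:

- If $a$ is not rare, use sampled pieces that have $a$ as a member.
- If $a$ is rare, use $Q$ and $M-1$ new dummy objects.

Order all objects uniformly at random. Let $A_Q$ be the set of members $a$ of $Q$ for which $Q$ comes first in $I_{Q,a}$. Apply the rule of Lemma VI.1 to every component of $Q$, with the leaves of that component that lie in $A_Q$. Let $F_j$ be the union of the walks of all selected edges. All levels together take $\tilde O(m)$ time.

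*b) Edge probabilities.* Given the sampled pieces, each edge of a shape is selected with probability at most $\alpha/M$. Therefore
$$\sum_j\Pr[e\in F_j]\le\frac\alpha M\cdot M'\cdot(1+\epsilon)u(e)\le\alpha(1+5\epsilon)u(e).$$

*c) Connectivity.* Call a vertex an *anchor* if it is a rare terminal or the root of a sampled piece $Q$ with $A_Q\ne\emptyset$. We claim that $F_j$ connects every terminal to an anchor. A terminal that is a member of no sampled piece is rare. For members of sampled pieces, we use induction along the random order.

A member of $Q$ outside $A_Q$ is either rare or a member of an earlier piece, so the claim holds for it. A member in $A_Q$ is connected to a member outside $A_Q$ or to the root of its component. That root is either the root of $Q$, which is an anchor, or a member higher in $Q$. Induction down the piece proves the claim. Thus $\kappa_j$ is at most the number of anchors.

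*d) Counting anchors.* By Lemma V.3, at most $3kn_{j-1}/\epsilon$ terminals have coverage below $1-\epsilon$. Any other terminal is a member of at least $(1-\epsilon)M'\ge(1+\epsilon)M$ sampled pieces in expectation. By the Chernoff bound, it is rare with probability at most $1/n_j$. So the expected number of rare terminals is at most $3kn_{j-1}/\epsilon+1\le4kn_{j-1}/\epsilon$.

The derivation of (7) applies equally to the set of all members of a piece $Q$, of which there are at most $B$. It gives
$$\Pr[A_Q\ne\emptyset]=\frac1M\Big|\bigcup_aE_a\Big|\le\frac1M\int_0^\infty\min\{1,Be^{-t}\}\,dt=\frac{1+\ln B}M.$$
There are at most $6kn_{j-1}M$ sampled pieces. Hence
$$\mathbb E[\kappa_j]\le\big(4k/\epsilon+6k(1+\ln B)\big)n_{j-1}\le Cn_{j-1}.\qquad∎$$

This completes the proof of Lemma II.4, and with it the proofs of Theorems II.3, I.1, and I.2.

## VII. Future Work

The first question concerns the constants. Enumerating shapes makes the dependence on $\epsilon$ enormous, even for $k=2$. Can a packing of value $\lambda(U)/(2+\epsilon)$ be sampled in time $m\cdot\operatorname{poly}(\epsilon^{-1},\log n)$?

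The second concerns the ratio. The number $1.333$ enters only through Lemma VI.1, and the algorithm already uses the best rule for each component. A sharper bound in that lemma would improve Theorem I.1 immediately. We do not know the optimal bound.

The third concerns parallelism. The outer loops of the algorithm have polylogarithmically many iterations, but we have used dynamic trees inside them. Can the whole algorithm be implemented with near-linear work and polylogarithmic depth?

## References

[AHK12] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8(1), 2012.

[AKL+22] A. Abboud, R. Krauthgamer, J. Li, D. Panigrahi, T. Saranurak, and O. Trabelsi. Breaking the cubic barrier for all-pairs max-flow: Gomory-Hu tree in nearly quadratic time. In *FOCS*, 2022.

[ALPS23] A. Abboud, J. Li, D. Panigrahi, and T. Saranurak. All-pairs max-flow is no harder than single-pair max-flow: Gomory-Hu trees in almost-linear time. In *FOCS*, 2023.

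[AYZ95] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

[Bak94] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1), 1994.

[BD97] A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM Journal on Computing*, 26(3), 1997.

[BGRS13] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60(1), 2013.

[CQ17] C. Chekuri and K. Quanrud. Near-linear time approximation schemes for some implicit fractional packing problems. In *SODA*, 2017.

[GB93] M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60, 1993.

[GKYY26] M. Probst Gutenberg, R. Kyng, W. Yuan, and W. Yuan. A simple and fast reduction from Gomory-Hu trees to polylog maxflows. In *SODA*, 2026.

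[JMS03] K. Jain, M. Mahdian, and M. R. Salavatipour. Packing Steiner trees. In *SODA*, 2003.

[Kar00] D. R. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47(1), 2000.

[KLOS14] J. A. Kelner, Y. T. Lee, L. Orecchia, and A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. In *SODA*, 2014.

[KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.

[LRW25] J. Li, S. Rao, and D. Wang. Congestion-approximators from the bottom up. In *SODA*, 2025.

[Pen16] R. Peng. Approximate undirected maximum flows in $O(m\operatorname{polylog}(n))$ time. In *SODA*, 2016.

[Pre26a] From Steiner forest to Steiner tree: Breaking the ln 4 barrier. Preprint, arXiv:2612.21415, 2026.

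[Pre26b] An improved Steiner tree approximation algorithm. Preprint, arXiv:2612.27841, 2026.

[RST14] H. Räcke, C. Shah, and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. In *SODA*, 2014.

[She13] J. Sherman. Nearly maximum flows in nearly linear time. In *FOCS*, 2013.

[ST83] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

[TZ22] V. Traub and R. Zenklusen. Local search for weighted tree augmentation and Steiner tree. In *SODA*, 2022.
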